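\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\newcommand{\sect}[1]{\par\vspace{0.4cm}\refstepcounter{section}\indent{\bf\thesection. #1}}
\newcommand{\stmt}[2]{\par\vspace{0.3cm}\indent{\sc #1.} {\it #2}\par\smallskip}
\newcommand{\pf}{\indent{\sc Proof.} }
\newcommand{\QED}{\hspace*{\fill}Q.E.D.\par\medskip}
\newcommand{\pc}{{\sf p}_{\rm cond}}
\newcommand{\pb}{{\sf p}_{\rm boot}}
\newcommand{\pp}{{\sf p}_{\rm post}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\bf CONVEXITY AND THE AGREEMENT OF CONDITIONAL, BOOTSTRAP AND BAYESIAN $P$-VALUES:
CONE TESTS FOR A NORMAL MEAN WITH UNKNOWN COVARIANCE MATRIX}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\small
\parbox{14cm}{\quad
A $p$-variate normal mean is tested for zero from $n>p\ge2$ observations with unknown covariance
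matrix, by the likelihood ratio, union-intersection or maximum-$t$ statistic of a closed cone.
We compare the exact conditional $p$-value, the parametric bootstrap $p$-value at the null maximum
likelihood estimate, and the posterior predictive $p$-value under the Haar prior. If the cone is
convex, the three are identical, although the statistic need not be a pivot. If it is not convex,
they are strictly ordered whenever the statistic is positive, and the bootstrap and Bayesian tests
exceed every nominal level below one half at every covariance matrix. The proof rests on a
geometric inequality: distorting an arbitrary closed subset of the sphere by the square root of a
standard Wishart matrix, or by its inverse, cannot increase the expected volume of a tube around
it. Among smooth positive priors with proper posteriors, only those whose density depends on the
determinant alone calibrate the likelihood ratio test exactly for all convex cones and all large
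sample sizes.}
\end{center}

\noindent{\small{\it AMS subject classification}: 62H15, 62F30, 62F40, 62F15, 60E15.}

\sect{Introduction and preliminary notions.}
Let $X_1,\ldots,X_n$ be a sample from $N_p(\theta,\Sigma)$, where $\Sigma$ is an unknown positive
definite matrix. Except in Theorem 3.2 we assume $n>p\ge2$. Let $C\ne\{0\}$ be a closed cone in
$R^p$, not necessarily convex, and consider
\begin{equation}\label{hyp}
H_0:\theta=0\quad\mbox{vs.}\quad H_1:\theta\in C\setminus\{0\}.
\end{equation}
Put $x=n^{1/2}\bar X$, $S=\sum(X_i-\bar X)(X_i-\bar X)'$ and $V=S+xx'=\sum X_iX_i'$. The
union-intersection test (UIT) and the likelihood ratio test (LRT) reject for large values of
\begin{equation}\label{UL}
U=\sup_{b\in C\setminus\{0\}}\frac{(b'S^{-1}x)_+^2}{b'S^{-1}b}
\qquad\mbox{and}\qquad L=\frac{U}{1+x'S^{-1}x-U},
\end{equation}
respectively (Perlman, 1969; Sen and Tsai, 1999). We also treat the maximum-$t$ statistic
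\begin{equation}\label{M}
M=\sup_{b\in C\setminus\{0\}}\frac{(b'x)_+^2}{b'Sb},
\end{equation}
for which $C$ is the set of linear combinations being examined. The union of the positive
coordinate half-axes gives the finite union-intersection test (FUIT), based on the largest
coordinatewise Student statistic. This cone is not convex. Neither are the cones that describe
sparse alternatives, or means with a common but unknown sign.

Let $T$ be any of $L$, $U$ and $M$. Under $H_0$ the matrix $V$ is complete and sufficient, and
$V/n$ is the maximum likelihood estimate of $\Sigma$. Write
\[
G_t(V)=P_{H_0}\{T\ge t\mid V\},\qquad F_t(\Sigma)=P_{0,\Sigma}\{T\ge t\}.
\]
One may remove $\Sigma$ by conditioning, by estimation or by integration. With $t$ the observed
value of $T$, the resulting $p$-values are
\begin{equation}\label{pvals}
\pc=G_t(V),\qquad \pb=F_t(V/n),\qquad \pp=E[F_t(\Sigma)\mid V].
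\end{equation}
The last expectation refers to the null posterior for the prior
\begin{equation}\label{prior}
|\Sigma|^{-(p+1+a)/2}\,d\Sigma,\qquad n+a>p-1,
\end{equation}
under which $\Sigma^{-1}$ has the Wishart distribution $W_p(n+a,V^{-1})$. The case $a=0$ is the
Haar, or Jeffreys, prior.

When $C=R^p$, the statistic is a multiple of Hotelling's $T^2$. It is a pivot, so the three
$p$-values agree. For a restricted alternative the null distribution generally depends on
$\Sigma$. Perlman (1969) and Sen and Tsai (1999) therefore maximized the tail probability over
$\Sigma$, while Wang and McDermott (1998) used $\pc$ for the LRT of the positive orthant. For the
FUIT, $\pc$ is the $p$-value of a rotation test (Langsrud, 2005). Tsai (2017, 2024), whose work is
our starting point, sought to reconcile the Fisherian, Neyman--Pearson and Bayesian treatments of
\eqref{hyp}. He recovered the test statistics from Haar-integrated likelihoods, but found that
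their calibration changes with the weight given to $\Sigma$. He left open which weight to use and
which $p$-value to report.

The general theory of the quantities \eqref{pvals} does not settle this. Meng (1994) bounds the
error of a posterior predictive $p$-value on average over a proper prior. Bayarri and Berger (2000)
and Robins, van der Vaart and Ventura (2000) find that plug-in and posterior predictive $p$-values
tend to be conservative. DiCiccio and Young (2008) show that, for a scalar natural parameter of an
exponential family, the bootstrap reproduces conditional inference to third order. For cone tests
we obtain an exact answer in finite samples. Whenever $T>0$,
\begin{equation}\label{main}
\pp=\pb=\pc\ \ \mbox{if $C$ is convex},\qquad
\pp<\pb<\pc\ \ \mbox{otherwise}.
\end{equation}
So the reconciliation holds precisely for convex cones. For all other cones the bootstrap and the
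Bayesian answer overstate the evidence against $H_0$.

The convex half of \eqref{main} follows quickly from known integral geometry. The other half needs
a comparison inequality for arbitrary cones, together with its equality case, and these are proved
in Section 2. Section 3 derives \eqref{main} and its consequences for the size. It also shows that
the size of the bootstrap FUIT can be arbitrarily close to one when $p$ is much larger than $n$.
Section 4 determines the smooth priors that are exact for all convex cones. Section 5 states what
remains open.

\sect{A comparison inequality for cones.}
In this section the ambient space is $R^d$, $d\ge2$, and all cones are closed and different from
$\{0\}$. The vector $u$ is uniform on the sphere $S^{d-1}$, and $O$ is an independent Haar
orthogonal matrix. For a continuous nondecreasing function $\varphi$ on $[-1,1]$, put
\begin{equation}
m_C(u)=\max\{u'y:\ y\in C,\ |y|=1\},\qquad \Psi(C)=E\varphi(m_C(u)).
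\end{equation}
As $\varphi$ decreases to the indicator of $[\cos\delta,1]$, $\Psi(C)$ decreases to the normalized
volume of the tube of radius $\delta$ around $C\cap S^{d-1}$. For a nonsingular matrix $B$, the
number $\Psi(BC)$ is continuous in $B$, and it depends only on $B'B$ up to a positive factor. We
call $\varphi$ {\it regular} if it vanishes on $[-1,0]$ and has a continuous positive derivative on
some subinterval of $(0,1)$.

We first distort $C$ along a random subspace. Fix an orthogonal projection $\Pi$ and define
\[
g_s=e^{-s\Pi/2},\qquad \psi_C(s)=E\Psi(g_sOC),\qquad s\in R.
\]
Such a distortion enlarges some angles and reduces others, so Slepian's (1962) inequality does not
apply. We use the smooth maximum, as Chatterjee (2005) did for the Sudakov--Fernique inequality,
and replace Gaussian integration by parts with the lemma below. As in Csik\'os's (1998) formula for
the volume of a union of balls, the derivative is in the end carried by pairs of equidistant
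points.

Fix $s\ne0$ and write $g=g_s$, $\lambda=e^s$ and $H=g^{-2}=I+(\lambda-1)\Pi$. For distinct unit
vectors $a_1,\ldots,a_N$, consider the following functions of $(O,u)$:
\begin{gather*}
b_j=Oa_j,\qquad y_j=gb_j/|gb_j|,\qquad f_j=u'y_j,\qquad r_j=u-f_jy_j,\\
\ell_j=u'Hy_j,\qquad H_{ij}=y_i'Hy_j,\qquad \rho_{ij}=y_i'y_j,\qquad \xi=g^{-1}u.
\end{gather*}
Since $\lambda H^{-1}=(1+\lambda)I-H$, we have
\begin{equation}\label{D}
D_j:=f_j^2H_{jj}+\lambda\,r_j'H^{-1}r_j=(1+\lambda)(1-f_j^2)-u'Hu+2f_j\ell_j .
\end{equation}
The first expression shows that $D_j$ lies between $1$ and $\lambda$. Define a vector field $Z_j$
on $O(d)\times S^{d-1}$ by
\begin{equation}\label{Z}
Z_jO=\Lambda_jO,\qquad \Lambda_j=\frac{b_j\xi'-\xi b_j'}{|gb_j|},\qquad
Z_ju=(1-f_j^2)Hy_j-\ell_jr_j .
\end{equation}
It is tangent to this manifold because $\Lambda_j$ is skew-symmetric and $u'Z_ju=0$.

\stmt{Lemma 2.1}{{\rm(a)} $E[Z_jF]=0$ for every smooth function $F$ of $(O,u)$.

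{\rm(b)} $Z_jf_i=-Z_if_j$, and
$Z_jf_i=\frac12(1-\rho_{ij})(D_i-D_j)+(f_i-f_j)e_{ij}$, where $e_{ij}$ is uniformly bounded for $s$
in a bounded set.

{\rm(c)} $\partial f_j/\partial s=(Z_j\log D_j)/\{4(\lambda-1)\}$.}

\pf By \eqref{Z}, $g(Z_jb_i)/|gb_i|=\ell_iy_j-H_{ij}u$. Hence
\begin{equation}\label{Zy}
Z_jy_i=(I-y_iy_i')(\ell_iy_j-H_{ij}u),\qquad
Z_j\log|gb_j|=\ell_j-f_jH_{jj}=r_j'Hy_j=:\gamma_j .
\end{equation}

(a) We show that $Z_j$ has divergence zero, and drop the index $j$. For $k<l$, let $\partial_{kl}$
denote differentiation along $O\mapsto(e_ke_l'-e_le_k')O$, where the $e_k$ are the coordinate
vectors. These fields preserve Haar measure. With subscripts now denoting coordinates,
$\partial_{kl}(b_k\xi_l-\xi_kb_l)=b_k\xi_k+b_l\xi_l$. The divergence in $O$ is therefore
\[
\sum_{k<l}\partial_{kl}\Lambda_{kl}=(d-1)\frac{b'\xi}{|gb|}-Z\log|gb|=(d-2)\ell+f\,y'Hy .
\]
For fixed $O$, the derivative of $Zu$ with respect to $u$ is the matrix
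$-2fHyy'-r(Hy)'-\ell(I-yy')$. Its trace against $I-uu'$ is the divergence in $u$, and equals
\[
-2f(y'Hy-f\ell)+f(y'Hy-f\ell)-\ell(d-2+f^2)=-(d-2)\ell-f\,y'Hy .
\]
The two divergences cancel.

(b) From \eqref{Z} and \eqref{Zy},
\[
Z_jf_i=u'Z_jy_i+y_i'Z_ju
=\ell_i(f_j-f_i\rho_{ij})-\ell_j(f_i-f_j\rho_{ij})+(f_i^2-f_j^2)H_{ij},
\]
which is antisymmetric in $i$ and $j$. Comparison with the second expression in \eqref{D} gives the
stated formula, with
\[
e_{ij}=(f_i+f_j)\{H_{ij}+\tfrac12(1+\lambda)(1-\rho_{ij})\}-\ell_i-\ell_j .
\]

(c) We have $Z_jf_j=0$ and $Z_jy_j=-H_{jj}r_j$, so that $Z_jr_j=(1-f_j^2)Hy_j-\gamma_jr_j$. Since
$r_j'y_j=0$, it follows that
\[
Z_jH_{jj}=-2\gamma_jH_{jj},\qquad Z_j(r_j'H^{-1}r_j)=-2\gamma_j\,r_j'H^{-1}r_j .
\]
Thus $Z_j\log D_j=-2\gamma_j$ by the first expression in \eqref{D}. On the other hand,
$\partial f_j/\partial s=-\frac12r_j'\Pi y_j=-\gamma_j/\{2(\lambda-1)\}$. \QED

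\stmt{Proposition 2.1}{For every cone $C$ and every continuous nondecreasing $\varphi$, the
function $\psi_C$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. In
particular, $\psi_C(s)\le\Psi(C)$ for all $s$.}

\pf By uniform approximation we may assume that $\varphi$ is smooth and nondecreasing on $R$, and
that $C$ is the union of the rays through distinct unit vectors $a_1,\ldots,a_N$. For $\beta\ge1$
put
\[
m_\beta=\beta^{-1}\log\sum_je^{\beta f_j},\qquad q_j=e^{\beta(f_j-m_\beta)},\qquad
\Phi(f_1,\ldots,f_N)=\varphi(m_\beta).
\]
Then $E\Phi\to\psi_C(s)$ as $\beta\to\infty$. Denote the partial derivatives of $\Phi$ by
subscripts. Parts (c), (a) and (b) of Lemma 2.1, in this order, give
\begin{align*}
4(\lambda-1)\frac{d}{ds}E\Phi&=\sum_jE[\Phi_j\,Z_j\log D_j]
=-\sum_{i,j}E[\Phi_{ij}\,(Z_jf_i)\log D_j]\\
&=\sum_{i<j}E[\Phi_{ij}\,(Z_jf_i)(\log D_i-\log D_j)].
\end{align*}
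For $i\ne j$ we have $\Phi_{ij}=\{\varphi''(m_\beta)-\beta\varphi'(m_\beta)\}q_iq_j$ and
$q_iq_j\le e^{-\beta|f_i-f_j|}$. Insert the formula of Lemma 2.1(b). For bounded $s$, the terms that
contain $\varphi''$ or $e_{ij}$ are bounded by a constant multiple of
$(1+\beta|f_i-f_j|)e^{-\beta|f_i-f_j|}$. This quantity is at most one. It tends to zero almost
surely, because $y_i\ne y_j$ and $u$ is uniform and independent of $O$.

By dominated convergence, for every compact interval $[s',s'']$ not containing zero,
\begin{equation}\label{diss}
\psi_C(s')-\psi_C(s'')=\lim_{\beta\to\infty}\int_{s'}^{s''}
E\Big[\beta\varphi'(m_\beta)\sum_{i<j}q_iq_jK_{ij}\Big]\frac{ds}{8(e^s-1)},
\end{equation}
where
\[
K_{ij}=(1-\rho_{ij})(D_i-D_j)(\log D_i-\log D_j)\ge0 .
\]
The integrand has the sign of $s$, and $\psi_C$ is continuous at zero. \QED

For the equality case we need a lower bound in \eqref{diss} that survives the approximation by
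finitely many rays. We use Motzkin's (1935) theorem: a nonempty closed subset of $R^d$ is convex if
every point of $R^d$ has a unique nearest point in it.

\stmt{Proposition 2.2}{Let $C$ be nonconvex, let $\varphi$ be regular, and let $\Pi$ have rank one.
For each $s_1\ne0$ there is a nonsingular matrix $B$ such that $\psi_{BC}(s_1)<\Psi(BC)$.}

\pf We can write $\varphi=\varphi_1+\varphi_2$, with both terms continuous and nondecreasing,
$\varphi_1$ smooth, and $\varphi_1'(c)>0$ for some $c\in(0,1)$. Proposition 2.1 applies to
$\varphi_2$, so we may assume $\varphi=\varphi_1$.

(I) {\it A linear image of $C$ with exactly two maximizers.} By Motzkin's theorem some unit vector
$z$ has two nearest points in $C$. Then $c_0=m_C(z)$ lies in $(0,1)$, and the maximum is attained at
two linearly independent unit vectors of $C$. Let $B_1$ be the symmetric matrix that is the identity
on their span and twice the identity on its orthogonal complement. For $y\in C$,
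\[
(B_1^{-1}z)'B_1y=z'y\le c_0|y|\le c_0|B_1y| .
\]
Equality holds only on the two given rays, since a nonzero linear function takes each value at most
twice on a circle. Let $u_0$ be the direction of $B_1^{-1}z$. Then $m_{B_1C}(u_0)$ lies in $(0,1)$
and has exactly two maximizers. A dilation along $u_0$ multiplies the tangents of all acute angles
with $u_0$ by the same factor, so it can move this maximum to any value in $(0,1)$.

We thus obtain a cone $C_0=B_0C$ for which $m_{C_0}(u_0)=c$, with exactly two maximizers $z_1$ and
$z_2$. Put $v=z_1-z_2$. After a rotation of $C_0$ and $u_0$ we may assume $u_0'\Pi v\ne0$. Set
$s_0=s_1/2$ and $B=g_{s_0}^{-1}B_0$, so that $g_sOBC=C_0$ at $(s,O)=(s_0,I)$.

(II) {\it Localization.} The quantity $K_{ij}$ is a continuous function of $(s,u,y_i,y_j)$. It is
positive at $(s_0,u_0,z_1,z_2)$, because there $D_i-D_j=2c(e^{s_0}-1)u_0'\Pi v$. Write $m$ for
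$m_{g_sOBC}(u)$. We can choose disjoint open neighborhoods $N_1,N_2$ of $z_1,z_2$, an open cap $A$
about $u_0$, open caps $A_1,A_2\subset A$, a neighborhood ${\cal N}$ of $(s_0,I)$ and a number
$\eta>0$ with the following properties. For all $(s,O)\in{\cal N}$ and $u\in A$:
\begin{enumerate}
\item[(i)] $s$ lies between $s_1/4$ and $3s_1/4$, and $\varphi'\ge\eta$ on $[m-\eta,m+\eta]$;
\item[(ii)] $K_{ij}\ge\eta$ whenever $y_i\in N_1$ and $y_j\in N_2$;
\item[(iii)] every unit vector $y\in g_sOBC$ outside $N_1\cup N_2$ satisfies $u'y\le m-\eta$;
\item[(iv)] if $u\in A_k$, the same bound holds for every such $y$ outside $N_k$.
\end{enumerate}
Properties (i)--(iii) follow from continuity and compactness. For (iv), take $N_2$ so small that
$v'(z_1-y)\ge|v|^2/2$ on its closure. For $y\in C_0$ in that closure and $\delta>0$, we then have
$(u_0+\delta v)'(z_1-y)\ge\delta|v|^2/2$. So we may take for $A_1$ a small cap about the direction
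of $u_0+\delta v$, with $\delta$ small. Choose $A_2$ symmetrically, and then shrink ${\cal N}$ and
$\eta$.

(III) {\it A uniform lower bound.} Replace $BC$ by a finite union $C'$ of $N$ of its rays, chosen so
that $m$ changes by less than $\eta/2$ on ${\cal N}\times A$. Fix $(s,O)\in{\cal N}$. Let
$J_k=\{j:y_j\in N_k\}$ and $Q(u)=\sum_{j\in J_1}q_j$; the sets $J_k$ do not depend on $u$. The
Euclidean gradient of $Q$ is $\beta\sum_{i\in J_1,\,j\notin J_1}q_iq_j(y_i-y_j)$. Hence, by (iii),
\[
|\nabla Q|\le2\beta\sum_{i\in J_1,\,j\in J_2}q_iq_j+2N\beta e^{-\beta\eta/2}\qquad\mbox{on }A .
\]
By (iv), $Q\to1$ on $A_1$ and $Q\to0$ on $A_2$ as $\beta\to\infty$. The $L^1$ Poincar\'e inequality
on $A$ gives $\liminf_\beta\int_A|\nabla Q|\,du\ge\eta_1$, where $\eta_1>0$ depends only on the three
caps. With (i) and (ii), we obtain
\[
\liminf_{\beta\to\infty}\int_A\beta\varphi'(m_\beta)\sum_{i<j}q_iq_jK_{ij}\,du\ge\eta^2\eta_1/2 .
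\]
Integrate over ${\cal N}$, and use Fatou's lemma, \eqref{diss} and Proposition 2.1. This bounds
$\Psi(C')-\psi_{C'}(s_1)$ below by a positive constant that does not depend on $C'$. Now let $C'$
approach $BC$. \QED

Call a random nonsingular matrix {\it bi-invariant} if its law is unchanged by left and right
multiplication by orthogonal matrices. An example is $OW^{\pm1/2}$, where $W$ is positive definite,
independent of $O$, and invariant in law under orthogonal conjugation.

For a convex cone $C$, let $v_0(C),\ldots,v_d(C)$ be its conic intrinsic volumes, that is, its
chi-bar-square weights. Let $\zeta_k$ be the norm of the first $k$ coordinates of $u$, and let $E_j$
be a closed halfspace of a $j$-dimensional subspace. For $\varphi$ vanishing on $[-1,0]$, the conic
Steiner formula (see McCoy and Tropp, 2014) and the conic kinematic formula (see Amelunxen, Lotz,
McCoy and Tropp, 2014) give, respectively,
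\begin{equation}\label{steiner}
\Psi(C)=\sum_{k=1}^dv_k(C)E\varphi(\zeta_k),\qquad
P\{C\cap OE_j\ne\{0\}\}=\sum_{k>d-j}v_k(C)\quad(1\le j\le d).
\end{equation}
If $g$ is bi-invariant and independent of $O$, then $g^{-1}OE_j$ has a rotation-invariant law, and
hence the law of $OE_j$. The second formula therefore yields
\begin{equation}\label{mean}
Ev_k(gC)=v_k(C)\qquad(0\le k\le d,\ C\mbox{ convex}).
\end{equation}
Identities of this kind are known; see Amelunxen, Lotz and Walvin (2020) and, for Gaussian matrices,
G\"otze, Kabluchko and Zaporozhets (2021).

We also need a standard factorization. Let $W\sim W_d(\nu,\Sigma)$, with $\nu>d-1$ real, and
$Y\sim N_d(0,\Sigma)$ be independent. Put $W_1=W+YY'$ and $z=W_1^{-1/2}Y$. A change of variables
shows that $W_1\sim W_d(\nu+1,\Sigma)$, and that $z$ is independent of $W_1$ with density
proportional to $(1-|z|^2)^{(\nu-d-1)/2}$ on the unit ball. That is,
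\begin{equation}\label{fact}
W_1^{-1/2}Y=Rw,\qquad R^2\sim{\rm Beta}\big(\tfrac d2,\tfrac{\nu-d+1}2\big),\qquad
w\mbox{ uniform on }S^{d-1},
\end{equation}
with $W_1$, $R$ and $w$ independent.

\stmt{Theorem 2.1}{Let $W\sim W_d(\nu,I)$ with $\nu>d-1$, and let $\eps=\pm1$. For every cone $C$ and
every continuous nondecreasing $\varphi$,
\begin{equation}\label{wish}
E\Psi(W^{\eps/2}C)\le\Psi(C).
\end{equation}
If $\varphi$ is regular, equality holds if and only if $C$ is convex.}

\pf By \eqref{fact}, $W^\eps=W_1^{\eps/2}(I-R^2ww')^\eps W_1^{\eps/2}$. Given $R$, the matrix
$(I-R^2ww')^{\eps/2}$ has the law of $O'g_sO$, with $\Pi$ of rank one and $s=-\eps\log(1-R^2)$.
Proposition 2.1 gives
\begin{equation}\label{step}
E[\Psi(W^{\eps/2}C)\mid W_1,R]=\psi_{W_1^{\eps/2}C}(s)\le\Psi(W_1^{\eps/2}C).
\end{equation}
So the left side of \eqref{wish} does not decrease when $\nu$ is replaced by $\nu+1$. It tends to
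$\Psi(C)$ as $\nu\to\infty$, since $W/\nu\to I$ in probability. This proves \eqref{wish}.

Let $\varphi$ be regular. If $C$ is convex, equality follows from \eqref{steiner} and \eqref{mean}.
Suppose it is not. Since $\psi_{BC}$ depends on $B$ only through $B'B$, Proposition 2.2 shows that
\eqref{step} is strict at some value of $(W_1,R)$. By continuity it is strict on a nonempty open
set, and this set has positive probability. \QED

\sect{When do the three $p$-values agree?}
We return to the testing problem and take $d=p$. Put $\eps=-1$ for $T=L$ or $T=U$, and $\eps=1$ for
$T=M$. Under $H_0$, apply \eqref{fact} with $W=S$ and $Y=x$. It gives $V^{-1/2}x=Ru$, where $V$, $R$
and $u$ are independent and $u$ is uniform. Moreover $\tau=x'S^{-1}x=R^2/(1-R^2)$ is distributed as
the ratio $\chi^2_p/\chi^2_{n-p}$ of independent variables.

Let $m$ be the positive part of $m_{V^{\eps/2}C}(u)$. Substitute $S=V-xx'$ and
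$S^{-1}=V^{-1}+(1+\tau)V^{-1}xx'V^{-1}$ in \eqref{UL} and \eqref{M}. The result is
\begin{equation}\label{kappa}
L=\tau m^2,\qquad U=\frac{\tau m^2(1+\tau)}{1+\tau m^2},\qquad M=\frac{\tau m^2}{1+\tau-\tau m^2}.
\end{equation}
In each case $T=\kappa(\tau,m)$, where $\kappa(\tau,0)=0$, $\kappa(\tau,1)=\tau$, and both partial
derivatives of $\kappa$ are positive for $\tau>0$ and $0<m\le1$. Since $\tau$ has a continuous
positive density, the function
\[
\varphi_t(c)=P\{\kappa(\tau,c_+)\ge t\},\qquad -1\le c\le1,
\]
is continuous, nondecreasing and regular for every $t>0$. (Its derivative is positive near $c=1$, by
the implicit function theorem.) If $\Psi_t$ is the corresponding functional, then
\begin{equation}\label{G}
G_t(V)=\Psi_t(V^{\eps/2}C).
\end{equation}
Write $\bar G_k(t)=E\varphi_t(\zeta_k)$. This is the null tail probability of $T$ when $C$ is a
$k$-dimensional subspace. For the LRT it equals $P\{\chi^2_k/\chi^2_{n-p}\ge t\}$.

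\stmt{Theorem 3.1}{Let $n>p\ge2$, let $C\ne\{0\}$ be a closed cone, let $T$ be $L$, $U$ or $M$, and
let the prior be \eqref{prior}. Let $0<\alpha<1/2$.

{\rm(a)} If $C$ is convex, then whenever $T>0$,
\begin{equation}\label{formula}
\pp=\pb=\pc=\sum_{k=1}^pv_k(V^{\eps/2}C)\,\bar G_k(T).
\end{equation}
The test that rejects when this value is at most $\alpha$ has null rejection probability $\alpha$
for every $\Sigma$.

{\rm(b)} If $C$ is not convex, then $\pp<\pb<\pc$ whenever $T>0$. For every $\Sigma$,
\begin{equation}\label{size}
P_{0,\Sigma}\{\pp\le\alpha\}>P_{0,\Sigma}\{\pb\le\alpha\}>P_{0,\Sigma}\{\pc\le\alpha\}=\alpha .
\end{equation}}

\pf Let $W\sim W_p(n,I)$, $\tilde W\sim W_p(n+a,I)$ and the Haar matrices $O,\tilde O$ be
independent. Put $g=OW^{\eps/2}$ and $\tilde g=\tilde O\tilde W^{-\eps/2}$; both are bi-invariant.
The null law of $V$ is that of $\Sigma^{1/2}W\Sigma^{1/2}$, so \eqref{G} gives
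$F_t(\Sigma)=E\Psi_t(g\Sigma^{\eps/2}C)$. The posterior law of $\Sigma$ is that of
$V^{1/2}\tilde W^{-1}V^{1/2}$. Fix $V$ and $t>0$, and write $C_V=V^{\eps/2}C$. The three tail
probabilities in \eqref{pvals} are then
\begin{equation}\label{three}
\Psi_t(C_V),\qquad E\Psi_t(gC_V),\qquad E\Psi_t(g\tilde gC_V).
\end{equation}

The order of $g$ and $\tilde g$ may be reversed, by Gelfand's classical argument. Indeed, the
singular value decomposition shows that a bi-invariant matrix has the law of its transpose. Applied
to $g\tilde g$, $g$ and $\tilde g$, this shows that $g\tilde g$ has the law of $\tilde gg$.

Now apply Theorem 2.1 to $g$ and the cone $C_V$, and then, conditionally on $g$, to $\tilde g$ and
the cone $gC_V$. Nonsingular linear maps preserve both convexity and its failure. Hence the three
numbers \eqref{three} are equal if $C$ is convex, and strictly decreasing if it is not. Formula
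\eqref{formula} follows from \eqref{steiner}.

By \eqref{kappa}, the conditional law of $T$ given $V$ has no atom in $(0,\infty)$. It charges every
interval there, because $m$ is arbitrarily close to one with positive probability. It gives
$(0,\infty)$ mass at least $1/2$, because $C$ contains a ray. So each function in \eqref{three} is
continuous and strictly decreasing in $t>0$, and equals $\alpha$ at exactly one critical value.
These critical values coincide in case (a) and are strictly decreasing in case (b). The conditional
probability that $T$ reaches the first of them is $\alpha$. Integration over $V$ completes the
proof. \QED

For the positive orthant, $v_k(\Sigma^{-1/2}C)$ is the weight $w(p,k;\Sigma)$ in the null
distributions of Perlman (1969) and Sen and Tsai (1999). By \eqref{formula}, replacing $\Sigma$ by
$V$ in those weights gives an exact $p$-value. For the LRT, it reproduces the conditional test of
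Wang and McDermott (1998).

The FUIT falls under part (b). Its statistic, and also $\pc$ and $\pb$, remain defined when
$p\ge n$; the bootstrap sample is then drawn from the possibly singular law $N_p(0,V/n)$. In that
setting the excess over the nominal level can be as large as possible.

\stmt{Theorem 3.2}{For the FUIT, with any $n\ge2$ and $p\ge1$, we have $\pb\le\pc$. Moreover, for
$0<\alpha<1/2$,
\[
\lim_{n\to\infty}\ \liminf_{p\to\infty}\ P_{0,I}\{\pb\le\alpha\}=1 .
\]}

\pf Let $a_1,\ldots,a_p\in R^n$ be the columns of the $n\times p$ data matrix ${\bf X}$. Let $C^*$
be the union of the rays through them, and put $u_0=n^{-1/2}(1,\ldots,1)'$. The statistic is a
strictly increasing function of the positive part of $c=m_{C^*}(u_0)$. If $c\le0$, both $p$-values
equal one, so assume $c>0$.

Given $V$, the null law of the data is that of $O{\bf X}$, with $O$ Haar in $O(n)$. A bootstrap
sample is $n^{-1/2}g{\bf X}$, where $g$ is an $n\times n$ standard Gaussian matrix. Thus
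\[
\pc=P\{m_{C^*}(u)\ge c\},\qquad \pb=P\{m_{gC^*}(u)\ge c\},
\]
with ${\bf X}$ held fixed. Since $g'g\sim W_n(n,I)$, the first assertion follows from \eqref{wish}
with $d=n$, on letting $\varphi$ decrease to the indicator of $[c,1]$.

Now let $\Sigma=I$, so that the directions of the $a_j$ are independent and uniform. Fix $\mu>0$.
For $p>2\mu$, let $A_p$ be the circular cone about $u_0$ whose normalized solid angle $\omega(A_p)$
is $\mu/p$. Put $Y_p=P\{ga_j\in A_p\mbox{ for some }j\mid{\bf X}\}$. With probability tending to
$1-e^{-\mu}$, some $a_j$ lies in $A_p$, and then $\pb\le Y_p$. As $p\to\infty$,
\[
EY_p\le E\min\{1,p\,\omega(g^{-1}A_p)\}\longrightarrow E\min\{1,\mu J_n\},\qquad
J_n=|\det g|^{-1}|g^{-1}u_0|^{-n},
\]
because $J_n$ is the Jacobian at $u_0$ of the map $y\mapsto g^{-1}y/|g^{-1}y|$ of the sphere. By
Markov's inequality,
\[
\liminf_{p\to\infty}P_{0,I}\{\pb\le\alpha\}\ge1-e^{-\mu}-\alpha^{-1}E\min\{1,\mu J_n\}.
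\]
Here $|g^{-1}u_0|^{-2}\sim\chi^2_1$, and $(\det g)^2$ is distributed as a product of independent
variables $\chi^2_1,\ldots,\chi^2_n$. Hence $|\det g|^{1/n}\to\infty$ and $J_n\to0$ in probability.
Let $n\to\infty$ and then $\mu\to\infty$. \QED

\sect{The choice of prior.}
Tsai (2017, Section 3) proposed to calibrate the orthant tests by averaging the weights
$w(p,k;\Sigma)$ over an inverted Wishart prior with scale matrix $\Gamma$, and expected this to need
heavy computation. By \eqref{mean}, the average is exactly $w(p,k;\Gamma)$. That calibration
therefore amounts to acting as if $\Sigma=\Gamma$. In the same way, the posterior average is
$w(p,k;V+\Gamma)$.

We now ask which priors give an exact posterior predictive $p$-value. Put $\Omega=\Sigma^{-1}$ and
consider
\begin{equation}\label{gen}
h(\Omega)\,|\Sigma|^{-(p+1)/2}\,d\Sigma,
\end{equation}
where $h$ is positive and continuously differentiable. Assume that at some sample size $n_0>p$ the
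null posterior is proper for every positive definite $V$. The same then holds for all $n\ge n_0$.
Let ${\sf p}_h$ be the posterior predictive $p$-value of the LRT under \eqref{gen}.

\stmt{Theorem 4.1}{Fix $p\ge2$ and $0<\alpha<1/2$, and let $h$ satisfy these assumptions. The
equality $P_{0,\Sigma}\{{\sf p}_h\le\alpha\}=\alpha$ holds for all $\Sigma$, all closed convex cones
$C\ne\{0\}$ and all $n\ge n_0$ if and only if $h(\Omega)$ is a function of the determinant
$|\Omega|$.}

\pf For convex $C$, the proof of Theorem 3.1 gives
$F_t(\Sigma)=\sum_kv_k(\Omega^{1/2}C)\bar G_k(t)$. If $h$ depends only on the determinant, the
posterior law of $V^{1/2}\Omega V^{1/2}$ is invariant under orthogonal conjugation. Then
\eqref{mean} gives ${\sf p}_h=\pc$, which proves sufficiency.

For the converse, note that the level sets of the determinant on the positive definite matrices are
connected. So it suffices to show that the derivative of $h$ along them vanishes at each point. By a
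linear change of coordinates we may take that point to be $\Omega=I$.

Let $C$ be the convex cone spanned by two orthonormal vectors $b_1,b_2$, and let $\gamma(\Omega)$ be
the angle between $\Omega^{1/2}b_1$ and $\Omega^{1/2}b_2$. Then
\[
G_t(V)=\tfrac12\bar G_1(t)+\frac{\gamma(V^{-1})}{2\pi}\,\bar G_2(t).
\]
The posterior predictive tail is the same expression with $E[\gamma(\Omega)\mid V]$ in place of
$\gamma(V^{-1})$. By completeness, the test based on ${\sf p}_h$ has conditional size $\alpha$ for
almost every $V$. The two tails therefore equal $\alpha$ at the same $t$, and so
$E[\gamma(\Omega)\mid V]=\gamma(V^{-1})$. By continuity this holds for every $V$.

Take $V=nI$ and let $\Omega_n\sim W_p(n,I/n)$. We obtain
$E[\{\gamma(\Omega_n)-\pi/2\}h(\Omega_n)]=0$. By \eqref{mean}, the same is true with $h$ replaced by
a constant. Hence
\begin{equation}\label{cov}
nE\big[\{\gamma(\Omega_n)-\pi/2\}\{h(\Omega_n)-h(I)\}\big]=0\qquad(n\ge n_0).
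\end{equation}
The ratio of the densities of $\Omega_n$ and $\Omega_{n_0}$ is
$c_n\{|\Omega|e^{-\tr(\Omega-I)}\}^{(n-n_0)/2}$, where $c_n$ grows polynomially by Stirling's
formula. Outside a neighborhood of $I$, the expression in braces is at most a constant less than
one. Since $Eh(\Omega_{n_0})<\infty$, that region contributes $o(1)$ to \eqref{cov}.

On a small compact neighborhood of $I$, the integrand in \eqref{cov} is bounded by a multiple of
$n\|\Omega_n-I\|^2$, which is uniformly integrable. There
$\gamma(\Omega)-\pi/2=-b_1'(\Omega-I)b_2+o(\|\Omega-I\|)$. Also, $n^{1/2}(\Omega_n-I)$ converges in
law to a centered Gaussian matrix $\Xi$ with $E[\tr(A\Xi)\tr(B\Xi)]=2\tr AB$ for symmetric $A$ and
$B$. Letting $n\to\infty$ in \eqref{cov} gives $b_1'\nabla h(I)b_2=0$. This holds for every
orthonormal pair, so the symmetric matrix $\nabla h(I)$ is a multiple of $I$. It is therefore normal
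to the level set of the determinant. \QED

A prior that satisfies the condition of Theorem 4.1 is invariant under $\Sigma\mapsto B\Sigma B'$
for $\det B=1$. A compact set has infinitely many disjoint images under these maps, so such a prior
is improper. Tsai (2017) considered three priors: the Haar measure, the inverted Wishart
distribution, and the reference prior of Chang and Eaves (1990). The second is proper. For the
third, $h$ is scale invariant and nonconstant. Only the first has the exactness property of the
theorem.

\sect{The difficulty of general distortions.}
For convex cones, every prior density that depends only on the determinant is exact, provided the
posterior is proper. For nonconvex cones we have proved $\pp<\pb$ only for the powers \eqref{prior}.
An extension would follow from a version of Theorem 2.1 for every bi-invariant matrix. Our argument
treats matrices with two distinct singular values, and products and limits of these. With three or
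more singular values the identity \eqref{D} is not available, and we do not know whether
$E\Psi(gOC)\le\Psi(C)$ for every nonsingular $g$. Finally, the bootstrap studied here samples from
the null estimate $V/n$ and recomputes the whole statistic. We make no claim about sampling from the
centered estimate $S/(n-1)$.

\vspace{0.5cm}
\centerline{REFERENCES}
\begin{description}

\item {\sc Amelunxen, D., Lotz, M., McCoy, M. B.} and {\sc Tropp, J. A.} (2014). Living on the edge:
phase transitions in convex programs with random data. {\it Inf. Inference} {\bf 3} 224--294.

\item {\sc Amelunxen, D., Lotz, M.} and {\sc Walvin, J.} (2020). Effective condition number bounds
for convex regularization. {\it IEEE Trans. Inform. Theory} {\bf 66} 2501--2516.

\item {\sc Bayarri, M. J.} and {\sc Berger, J. O.} (2000). $P$ values for composite null models.
{\it J. Amer. Statist. Assoc.} {\bf 95} 1127--1142.

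\item {\sc Chang, T.} and {\sc Eaves, D.} (1990). Reference priors for the orbit in a group model.
{\it Ann. Statist.} {\bf 18} 1595--1614.

\item {\sc Chatterjee, S.} (2005). An error bound in the Sudakov--Fernique inequality.
arXiv:math/0510424.

\item {\sc Csik\'os, B.} (1998). On the volume of the union of balls. {\it Discrete Comput. Geom.}
{\bf 20} 449--461.

\item {\sc DiCiccio, T. J.} and {\sc Young, G. A.} (2008). Conditional properties of unconditional
parametric bootstrap procedures for inference in exponential families. {\it Biometrika} {\bf 95}
747--758.

\item {\sc G\"otze, F., Kabluchko, Z.} and {\sc Zaporozhets, D.} (2021). Grassmann angles and
absorption probabilities of Gaussian convex hulls. {\it Zap. Nauchn. Sem. POMI} {\bf 501} 126--148.

\item {\sc Langsrud, \O.} (2005). Rotation tests. {\it Statist. Comput.} {\bf 15} 53--60.

\item {\sc McCoy, M. B.} and {\sc Tropp, J. A.} (2014). From Steiner formulas for cones to
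concentration of intrinsic volumes. {\it Discrete Comput. Geom.} {\bf 51} 926--963.

\item {\sc Meng, X.-L.} (1994). Posterior predictive $p$-values. {\it Ann. Statist.} {\bf 22}
1142--1160.

\item {\sc Motzkin, T.} (1935). Sur quelques propri\'et\'es caract\'eristiques des ensembles
convexes. {\it Atti Accad. Naz. Lincei Rend.} (6) {\bf 21} 562--567.

\item {\sc Perlman, M. D.} (1969). One-sided testing problems in multivariate analysis.
{\it Ann. Math. Statist.} {\bf 40} 549--567.

\item {\sc Robins, J. M., van der Vaart, A.} and {\sc Ventura, V.} (2000). Asymptotic distribution
of $P$ values in composite null models. {\it J. Amer. Statist. Assoc.} {\bf 95} 1143--1156.

\item {\sc Sen, P. K.} and {\sc Tsai, M. T.} (1999). Two-stage likelihood ratio and
union-intersection tests for one-sided alternatives: multivariate mean with nuisance dispersion
matrix. {\it J. Multivariate Anal.} {\bf 68} 264--282.

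\item {\sc Slepian, D.} (1962). The one-sided barrier problem for Gaussian noise.
{\it Bell System Tech. J.} {\bf 41} 463--501.

\item {\sc Tsai, M. T.} (2017). Towards an unified theory for testing statistical hypotheses:
multivariate mean with nuisance covariance matrix. arXiv:1710.06573.

\item {\sc Tsai, M. T.} (2024). Towards a unified theory for testing statistical hypothesis:
multinormal mean with nuisance covariance matrix. arXiv:2411.12532.

\item {\sc Wang, Y.} and {\sc McDermott, M. P.} (1998). Conditional likelihood ratio test for a
nonnegative normal mean vector. {\it J. Amer. Statist. Assoc.} {\bf 93} 380--386.

\end{description}

\end{document}
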